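# Train nonsmooth nonconvex models at the uncompressed rate with isotropic sketch quantization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ge et al. proved that cluster-aware sketch quantization (CASQ) with error compensation converges when the loss is both smooth and Lipschitz. However, networks with ReLU units are not smooth. Without smoothness, existing tools multiply the number of rounds by $1/\delta$, where $\delta$ is the quality of the compressor, and this cancels the saving in communication. We propose isotropic sketch quantization (ISQ), a form of error compensation that works with every $\delta$-approximate compressor and with CASQ. ISQ needs neither smoothness nor convexity. We prove that it (i) finds a Goldstein $(r,\varepsilon)$-stationary point in the uncompressed number of rounds, $O(r^{-1}\varepsilon^{-3})$, with $\delta$ only in lower-order terms, and (ii) with a shared sketch in high dimension $N$, reduces the traffic per worker from $O(Nr^{-1}\varepsilon^{-3})$ to $O(Nr^{-1}\varepsilon^{-3/2})$ numbers. On smooth losses it also improves the bound of Ge et al.

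**Keywords** distributed training, nonsmooth nonconvex optimization, error compensation, sketch, quantization

## 1 Introduction

In data-parallel stochastic gradient descent (SGD), each of $W$ workers sends a vector of the model dimension $N$ in every round. Compression shortens these messages, and error compensation carries the lost part over to later rounds.

Ge et al. [1] introduced CASQ and analyzed it as a $\delta$-approximate compressor. Their Theorem 2 assumes that the loss $f$ is $L$-smooth and that the global and local gradients are bounded. Let $\Delta$ be the initial gap and $\bar\sigma$ the root mean square of the local bounds. With its free parameters optimized, the theorem reaches $\|\nabla f\|\le\varepsilon$ in

$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\sqrt{1-\delta}\,\bar\sigma L\Delta}{\delta\varepsilon^3}\Big)\tag{1}$$

rounds. Other methods are faster [4–7], but they too require smoothness, which fails for the residual networks trained in [1].

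For a nonsmooth $G$-Lipschitz loss, the standard target is an $(r,\varepsilon)$-stationary point [8, 9]. Without compression it costs $O(G^2\Delta/(r\varepsilon^3))$ gradients, which is optimal [10, 11]. With compression, the best dimension-free bound we know comes from inserting the optimal compressed regret bound [12] into the reduction of [10]. It is $O(G^2\Delta/(\delta r\varepsilon^3))$. Messages that are $1/\delta$ times shorter then need $1/\delta$ times more rounds.

We show that this loss can be avoided. ISQ turns the compression error into noise that is spread evenly over all directions. A slightly smoothed Lipschitz function is insensitive to such noise, and a second, short momentum pays for the remaining effect.

Our contributions are the following.

- We remove smoothness from the convergence theorem of [1]. For every $\delta$-approximate compressor, the leading term of the round complexity of ISQ is independent of $\delta$ (Theorem 2).
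- We show that a fraction $(\varepsilon/G)^{3/2}$ of the coordinates per round is enough to keep the uncompressed rate, even on heterogeneous data (Corollary 1).
- We show that nothing is lost on smooth losses, where the term of order $\varepsilon^{-3}$ in (1) drops to $\varepsilon^{-8/3}$ (Theorem 3).

## 2 Preliminaries

This section fixes the training model, recalls compressors and CASQ, and defines stationarity for nonsmooth losses.

### 2.1 Data parallel distributed SGD

We minimize $f=\frac1W\sum_{i=1}^Wf_i$ over $\mathbb R^N$, where $N\ge2$. In one round, every worker computes one stochastic gradient and sends one message, and the server broadcasts the model $\omega_t$. All parties share a random seed. Dropping a worker superscript denotes the average, as in $g_t=\frac1W\sum_ig_t^i$.

### 2.2 Gradient quantization and sketch

**Definition 1** ($\delta$-approximate compressor [1, 2]). A map $\mathcal C$ is $\delta$-approximate, for $\delta\in(0,1]$, if $\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. If $\mathcal C$ is random, we require this for every realization.

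CASQ assigns each coordinate to a cluster of the same sign, hashes each cluster into buckets, and decodes a coordinate as the mean of its bucket. Its output is thus the orthogonal projection of its input onto the vectors that are constant on buckets.

### 2.3 Stationarity without smoothness

We call $\omega$ *$(r,\varepsilon)$-stationary* if some convex combination of gradients of $f$, taken at points within distance $r$ of $\omega$, has norm at most $\varepsilon$ [8, 9]. If $f$ is $L$-smooth, such a point has $\|\nabla f(\omega)\|\le\varepsilon+Lr$.

## 3 Isotropic sketch quantization

Subsection 3.1 explains the design, Subsection 3.2 describes two encoders, and Subsection 3.3 gives the training algorithm.

### 3.1 Why use isotropic errors

Averaging a $G$-Lipschitz function over balls of radius $\rho$ makes it smooth with constant $\sqrt NG/\rho$. Applying smooth theory to this average therefore loses a factor $\sqrt N$. However, the *mean* absolute eigenvalue of its Hessian is at most $G/\rho$. An error with a uniformly random direction feels only this mean.

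The nonsmooth analysis of [10, 14] also needs the model to react to every gradient at once, whereas classical error compensation delays a gradient by about $1/\delta$ rounds. ISQ therefore moves along an unbiased estimate of the entire pending residual.

### 3.2 Description of the encoders

An encoder takes vectors $p^1,\dots,p^W$ from the workers and gives the server estimates $\hat p^1,\dots,\hat p^W$. Every call uses fresh randomness, and $0$ is encoded as $0$.

**Private encoder.** Worker $i$ has its own Haar-distributed orthogonal matrix $U_i$. It sends $\mathcal C(U_ip^i)$ and one scalar, and the server forms

$$y^i=U_i^{\mathrm T}\mathcal C(U_ip^i),\qquad \hat p^i=\frac{\|p^i\|^2}{\langle y^i,p^i\rangle}\,y^i .$$

This rotation and rescaling come from DRIVE [16].

**Shared encoder.** Let $R$ consist of $n$ rows of a common Haar orthogonal matrix. Worker $i$ computes the sketch $a^i=Rp^i$. It rounds each entry, independently and without bias [19], to an adjacent one of $2^b$ equally spaced levels spanning $[-\|a^i\|_\infty,\|a^i\|_\infty]$. From the rounded vector $q^i$ the server forms $\hat p^i=\frac NnR^{\mathrm T}q^i$.

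### 3.3 The implementation of ISQ based SGD

Algorithm 1 keeps the worker residual $e^i$ and the server momentum $m$ of [1]. It adds a short momentum $u^i$, a perturbed query point and a random step length.

**Algorithm 1** Isotropic sketch quantization

**Input:** quality $\delta$, integer horizon $H\ge4$, learning rate $\eta$, radius $\rho\ge0$, number of rounds $T\ge2H$.

**Initialize:** $\lambda=1-1/H$, $\beta=\delta/4$, $\mu=\lambda(1-\beta)$, and $u^i_{-1}=e^i_{-1}=m_{-1}=0$.

For $t=0,\dots,T-1$:

1. Draw $v_t$ uniformly from the unit ball and set $z_t=\omega_t+\rho v_t$.
2. Worker $i$ computes a stochastic gradient $g_t^i$ at $z_t$ and sets $u_t^i=\mu u_{t-1}^i+g_t^i$.
3. It forms $p_t^i=\lambda e_{t-1}^i+g_t^i+u_t^i-\lambda u_{t-1}^i$ and sends the encoding $\hat p_t^i$.
4. It stores $e_t^i=p_t^i-\beta\hat p_t^i$.
5. The server sets $d_t=\lambda m_{t-1}+\hat p_t$ and $m_t=\lambda m_{t-1}+\beta\hat p_t$.
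6. It draws an exponential variable $S_t$ of mean 1 and broadcasts $\omega_{t+1}=\omega_t-\eta S_td_t$.

**Output:** $\omega_\tau$, where $\tau$ is uniform on $\{0,\dots,T-H\}$.

## 4 Theoretical analysis

We first bound the effect of the compression error on a smoothed loss, and then prove convergence.

### 4.1 Compression error bound of ISQ

**Definition 2.** A $C^1$ function $F$ is *$\Lambda$-regular* if $\nabla F$ is $\sqrt N\Lambda$-Lipschitz and

$$|\mathbb E\langle\nabla F(y+a\psi),\psi\rangle|\le2\Lambda|a|\tag{2}$$

for all $y\in\mathbb R^N$ and $a\in\mathbb R$, whenever $\psi$ is uniform on the unit sphere of an $(N-1)$-dimensional subspace.

**Definition 3.** Let $\theta\in[0,1]$. For fixed inputs of an encoder, put $\xi^i=\hat p^i-p^i$ and

$$V=\frac1\delta\Big(\|p\|^2+\frac{\theta}{W^2}\sum_i\|p^i\|^2\Big).$$

The encoder is *$(\delta,\theta)$-admissible* if, for all inputs, $\mathbb E\xi^i=0$, $\mathbb E\|\xi^i\|^2\le\|p^i\|^2/\delta$, $\mathbb E\|\xi\|^2\le V$, and

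$$|\mathbb E\langle\nabla F(y+a\xi),\xi\rangle|\le4\Lambda|a|V\tag{3}$$

for every $\Lambda$-regular $F$ and all $y$ and $a$.

**Theorem 1.** The following statements hold.

1. If $f$ is $G$-Lipschitz, $\rho>0$ and $v$ is uniform in the unit ball, then $F(x)=\mathbb Ef(x+\rho v)$ is $(G/\rho)$-regular. Every $L$-smooth function is $L$-regular.
2. The private encoder with any $\delta$-approximate compressor is $(\delta,1-\delta)$-admissible.
3. The same holds with $\delta=n/(16N)$ if $\mathcal C$ applies CASQ to the first $n\ge8$ coordinates and zeroes the others. The cluster centers, hash functions and bucket allocation are arbitrary.
4. The shared encoder with $b\ge1+\log_2N$ is $(n/N,\,N^24^{1-b})$-admissible. Without rounding it is $(n/N,0)$-admissible.

Appendix A.1 contains the proof.

### 4.2 Convergence of ISQ

**Assumption 1.** Each $f_i$ is locally Lipschitz, and $f(\omega_0)-\inf f\le\Delta$. At almost every point (at every point if $\rho=0$), the $f_i$ are differentiable and satisfy $\frac1W\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$. At these points the stochastic gradients are unbiased, independent across workers given the past, and have variance at most $\nu^2$.

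The exact, bounded gradients of [1] give $\nu=0$ and $\zeta\le\bar\sigma$. That paper needs $f$ to be both Lipschitz and smooth.In the two lemmas below, Assumption 1 holds, the encoder is $(\delta,\theta)$-admissible, and we are in one of two cases:

- $f$ is $G$-Lipschitz, $\rho>0$, $F$ is as in Theorem 1, and $\Lambda=G/\rho$;
- $f$ is $L$-smooth, $\rho=0$, $F=f$, and $\Lambda=L$.

Let $M_t=\lambda M_{t-1}+g_t$, with $M_{-1}=0$, be the uncompressed momentum. Let $V_t$ be the value of $V$ in round $t$, and let $g_T$ be one more gradient drawn as in steps 1–2. For a random sequence $a$, write $\Sigma(a)=\sum_{t<T}\mathbb E\|a_t\|^2$. Put

$$X=\sum_{t<T}\mathbb EV_t,\qquad Q=\sum_{t\le T}\mathbb E\|g_t\|^2,\qquad \Delta_F=F(\omega_0)-\inf F .$$

**Lemma 1.** The compression noise is controlled by the short momentum:

$$X\le\frac{360}{\delta}\Sigma(u)+\frac{2304\,\theta T\,(4\zeta^2+\delta\nu^2)}{W\delta^3}.$$

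**Lemma 2.** The two momenta satisfy

$$\frac{\Sigma(M)}H+(1-\mu)\Sigma(u)\le\frac{\Delta_F}{\eta}+2Q+4\Lambda\eta X .$$

Below, $C$ is a sufficiently large absolute constant.

**Theorem 2** (Nonsmooth nonconvex convergence of ISQ). Let Assumption 1 hold, let $f$ be $G$-Lipschitz, and let the encoder be $(\delta,\theta)$-admissible. Let $0<\varepsilon\le G$ and $0<r\le\Delta/G$. Choose

$$H=\Big\lceil C\Big(\frac{G^2+\nu^2/W}{\varepsilon^2}+\frac1\delta\sqrt{\frac G\varepsilon}+\frac{(\theta G\zeta^2/W)^{1/3}}{\delta\varepsilon}\Big)\Big\rceil,$$

$\rho=r/2$, $\eta=r/(\varepsilon H^2)$ and $T=\lceil CH\Delta/(r\varepsilon)\rceil$. Then $\omega_\tau$ is $(r,\varepsilon)$-stationary with probability at least $0.9$. The number of rounds is

$$T=O\Big(\frac{(G^2+\nu^2/W)\Delta}{r\varepsilon^3}+\frac{\sqrt G\,\Delta}{\delta r\varepsilon^{3/2}}+\frac{(\theta G\zeta^2/W)^{1/3}\Delta}{\delta r\varepsilon^2}\Big).\tag{4}$$

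*Proof outline.* The term $(1-\mu)\Sigma(u)$ in Lemma 2 absorbs the first term in Lemma 1, so both momenta are small on average. Over a random window of $H$ rounds, the model then moves by at most $r/2$ and the average gradient is small. The full proof is in Appendix A.4.

**Corollary 1** (Communication cost). In the setting of Theorem 2, put $H_0=(G^2+\nu^2/W)/\varepsilon^2$ and $T_0=H_0\Delta/(r\varepsilon)$. Use the shared encoder with

$$n=\big\lceil N\sqrt{G/\varepsilon}\,/H_0\big\rceil,\qquad b=1+\big\lceil\log_2\big(N\max\{1,\zeta/\varepsilon\}\big)\big\rceil .$$

Then $T=O(T_0)$. Besides one scale per round, each worker sends

$$O\Big(\frac{N\sqrt G\,\Delta}{r\varepsilon^{3/2}}+T_0\Big)$$

numbers of $b$ bits in total.

*Proof.* We have $n\le N$, $\theta\le1$ and $\theta\zeta^2\le\varepsilon^2$. Hence the last two terms defining $H$ are each at most $\sqrt{G/\varepsilon}/\delta\le H_0$. This gives $T=O(T_0)$, and the total is $nT$. ∎

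**Theorem 3** (Smooth nonconvex convergence of ISQ). Let Assumption 1 hold, let $f$ be $L$-smooth, and let the encoder be $(\delta,\theta)$-admissible. For $0<\varepsilon\le\sqrt{L\Delta}$, choose

$$H=\Big\lceil C\Big(\frac{\nu^2}{W\varepsilon^2}+\frac1\delta+\frac1\delta\Big(\frac{\theta\zeta^2}{W\varepsilon^2}\Big)^{1/3}\Big)\Big\rceil,$$

$\rho=0$, $\eta=1/(LH^2)$ and $T=\lceil CHL\Delta/\varepsilon^2\rceil$. Then $\mathbb E\|\nabla f(\omega_\tau)\|^2\le\varepsilon^2$.

The proof is in Appendix A.5.

## 5 Evaluation

We compare proved bounds and report no experiments.

**Nonsmooth losses.** Table 1 takes exact gradients and $G$-Lipschitz local losses, and writes $\kappa=G/\varepsilon$. The third and fourth rows are new.

**Table 1** Cost of an $(r,\varepsilon)$-stationary point, in units of $\Delta/(r\varepsilon)$ and up to constants. Traffic counts $\delta N$ numbers per message, at the smallest $\delta$ that keeps $O(\kappa^2)$ rounds, for $N\ge\kappa^{3/2}$.

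| Method | Rounds | Traffic per worker |
|---|---|---|
| Uncompressed [10] | $\kappa^2$ | $N\kappa^2$ |
| Compressed online learner [12] inside [10] | $\kappa^2/\delta$ | $N\kappa^2$ |
| ISQ, any $\delta$-approximate compressor or CASQ | $\kappa^2+(\sqrt\kappa+\kappa W^{-1/3})/\delta$ | $N(\sqrt\kappa+\kappa W^{-1/3})$ |
| ISQ, shared encoder | $\kappa^2+\sqrt\kappa/\delta$ | $N\sqrt\kappa$ |

For one worker, the first term of (4) has the order of the uncompressed lower bounds. These hold for stochastic gradients [10] and, among zero-respecting algorithms, for exact gradients [11].

**Smooth losses.** Take $\nu=0$, $\varepsilon\le\bar\sigma$ and the private encoder, and put $Y=\sqrt{1-\delta}\,\bar\sigma/\varepsilon$. In units of $L\Delta/\varepsilon^2$, bound (1) is $1+Y/\delta$, while Theorem 3 gives $O\big((1+Y^{2/3}W^{-1/3})/\delta\big)$. Since $1/\delta\le1+Y/\delta$, our bound is never worse up to a constant. For $Y\ge\sqrt W$ it is better by a factor of order $(WY)^{1/3}$. Methods specialized to smooth problems [5, 7] depend more weakly on heterogeneity, so our advance over later work lies in Theorem 2 and Corollary 1.

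**Limitations.** We do not prove that the two terms of (4) containing $\delta$ are optimal. Our proof uses exact Haar rotations and does not cover fast structured transforms.

## 6 Related work

**Error compensation.** The analysis in [1] follows Karimireddy et al. [2]. Stich [3] treats heterogeneous data and shows that shared linear compressors remove its effect. EF21 [4], EF21-SGDM [5], EControl [6] and NEOLITHIC [7] give faster rates under smoothness. Iosub and Levy [23] compress a double-momentum estimator for smooth convex losses. Our damped residual update is a form of the shift in DIANA [18], applied to a momentum in the spirit of [5].

**Compression without smoothness.** For convex losses, $\delta$ enters the leading term in [2], in Safe-EF [13] and in the regret bounds of Yang et al. [12]. The last two papers prove matching lower bounds in their models. Those results do not conflict with ours: they concern different targets and allow compressors that contract only in expectation.

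**Nonsmooth nonconvex optimization.** Zhang et al. [9] gave the first dimension-free rates, and Cutkosky et al. [10] gave the optimal one. We take the exponential step length from Zhang and Cutkosky [14]. Kornowski and Shamir [15] combine the method of [10] with ball smoothing in the zeroth-order setting.

**Random rotations and sketches.** The closest idea to Theorem 1 is CORE [17], which bounds the cost of a shared Gaussian sketch by the Hessian trace of a smooth loss. We obtain the needed spectral bound from Lipschitz continuity alone. Sums of momenta appear in [22]. Paying for sampling variance with an extra descent step is the mechanism of accelerated coordinate descent [20].

## 7 Conclusion

Smoothness is not needed for error-compensated quantization to converge. With isotropic errors, compression affects only lower-order terms of the nonsmooth nonconvex rate, and the total traffic falls by a polynomial factor in the accuracy. It remains open whether the exponent $3/2$ in Corollary 1 is optimal.

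## References

1. Ge K S, Zhang Y M, Fu Y Q, et al. Accelerate distributed deep learning with cluster-aware sketch quantization. Sci China Inf Sci, 2023, 66: 162102
2. Karimireddy S P, Rebjock Q, Stich S, et al. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019
3. Stich S U. On communication compression for distributed optimization on heterogeneous data. 2020. ArXiv:2009.02388
4. Richtárik P, Sokolov I, Fatkhullin I. EF21: a new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021
5. Fatkhullin I, Tyurin A, Richtárik P. Momentum provably improves error feedback! NeurIPS, 2023
6. Gao Y, Islamov R, Stich S. EControl: fast distributed optimization with compression and error control. 2023. ArXiv:2311.05645
7. Huang X, Chen Y, Yin W, et al. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022
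8. Goldstein A A. Optimization of Lipschitz continuous functions. Math Program, 1977, 13: 14–22
9. Zhang J, Lin H, Jegelka S, et al. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020
10. Cutkosky A, Mehta H, Orabona F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023
11. Kornowski G. The complexity of finding stationary points in nonsmooth nonconvex optimization. 2026. ArXiv:2609.17780
12. Yang S, Li D Y, Zhang L. Distributed online convex optimization with compressed communication: optimal regret and applications. 2026. ArXiv:2604.09276
13. Islamov R, As Y, Fatkhullin I. Safe-EF: error feedback for nonsmooth constrained optimization. ICML, 2025
14. Zhang Q, Cutkosky A. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024
15. Kornowski G, Shamir O. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. J Mach Learn Res, 2024, 25
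16. Vargaftik S, Ben-Basat R, Portnoy A, et al. DRIVE: one-bit distributed mean estimation. NeurIPS, 2021
17. Yue P, Zhao H, Fang C, et al. CORE: common random reconstruction for distributed optimization with provable low communication complexity. 2023. ArXiv:2309.13307
18. Mishchenko K, Gorbunov E, Takáč M, et al. Distributed learning with compressed gradient differences. 2019. ArXiv:1901.09269
19. Alistarh D, Grubic D, Li J, et al. QSGD: communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017
20. Nesterov Y. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J Optim, 2012, 22: 341–362
21. Flaxman A D, Kalai A T, McMahan H B. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005
22. Lucas J, Sun S, Zemel R, et al. Aggregated momentum: stability through passive damping. ICLR, 2019
23. Iosub R, Levy K Y. Do compress, feel uncompressed: aggressive communication compression via double momentum. 2026. ArXiv:2612.32490

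## Appendix A Proof of lemmas and theorems

For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. By induction on $t$, all vectors in Algorithm 1 have finite second moments. We also use $\lambda\ge\mu\ge9/16$ and $1-\mu\ge\max\{\beta,1/H\}$.

### Appendix A.1 Proof of Theorem 1

**Part 1.** Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^N$. The divergence theorem gives the standard formula [21]

$$\nabla F(x)=\mathbb E\nabla f(x+\rho v)=\frac N\rho\,\mathbb E[f(x+\rho\vartheta)\vartheta].\tag{A1}$$

Suppose first that $f$ is $C^\infty$, and put $\Lambda=G/\rho$. Differentiating gives

$$\nabla^2F(x)=\frac N\rho\,\mathbb E[\vartheta\,\nabla f(x+\rho\vartheta)^{\mathrm T}].$$

The matrix inside the expectation has nuclear norm at most $G$, so $\nabla^2F$ has nuclear norm at most $N\Lambda$. Its operator norm is at most $\sqrt N\Lambda$, because $\mathbb E|\langle\vartheta,w\rangle|\le N^{-1/2}$ for every unit vector $w$.

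Let $E$ be the subspace in Definition 2. By the divergence theorem in $y+E$, the expectation in (2) equals $a/(N-1)$ times the mean of $\operatorname{tr}_E\nabla^2F$ over the ball of radius $|a|$ about $y$ in $y+E$. This partial trace is bounded in absolute value by the nuclear norm. Since $N/(N-1)\le2$, inequality (2) follows.

A general $G$-Lipschitz $f$ is a uniform limit of $G$-Lipschitz $C^\infty$ functions. By (A1), the corresponding gradients $\nabla F$ converge uniformly, so both properties pass to the limit.

For an $L$-smooth function, subtract $\mathbb E\langle\nabla f(y),\psi\rangle=0$ in (2) and use the Lipschitz continuity of $\nabla f$.

**Part 2.** Fix $p^i\ne0$, and let $\phi$ be the angle between $y^i$ and $p^i$. Definition 1 gives $\|y^i-p^i\|^2\le(1-\delta)\|p^i\|^2$. Hence $\langle y^i,p^i\rangle>0$ and $\cos^2\phi\ge\delta$. We use only the consequence

$$\langle y^i,p^i\rangle>0\ \text{ almost surely},\qquad \mathbb E[\cos^{-2}\phi]\le1/\delta .\tag{A2}$$

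The rescaling makes $\xi^i$ orthogonal to $p^i$, with norm $\|p^i\|\tan\phi$. Thus $\mathbb E\|\xi^i\|^2\le\frac{1-\delta}\delta\|p^i\|^2$.

Let $O$ be an orthogonal map fixing $p^i$. Replacing $U_i$ by $U_iO^{\mathrm T}$ preserves its law and changes $\xi^i$ into $O\xi^i$. Therefore, given its norm, $\xi^i$ has a uniform direction in $(p^i)^\perp$. In particular it has mean zero. Independence across workers gives $\mathbb E\|\xi\|^2=W^{-2}\sum_i\mathbb E\|\xi^i\|^2\le V$, with $\theta=1-\delta$.

Condition on $\|\xi^i\|$ and on all $\xi^j$ with $j\ne i$, and apply (2). This yields

$$|\mathbb E\langle\nabla F(y+a\xi),\xi^i/W\rangle|\le2\Lambda|a|\,\mathbb E\|\xi^i\|^2/W^2 .$$

Summing over $i$ proves (3).

**Part 3.** It suffices to check (A2). The direction of $U_ip^i$ is that of a standard Gaussian vector $Z$. Each bucket contains coordinates of one sign. Hence the subspace onto which $\mathcal C$ projects contains $(\operatorname{sign}Z_1,\dots,\operatorname{sign}Z_n,0,\dots,0)$, and

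$$\cos\phi\ge\frac{\sum_{j\le n}|Z_j|}{\sqrt n\,\|Z\|}>0 .$$

By the arithmetic–geometric mean inequality, $\cos^{-2}\phi\le n^{-1}\|Z\|^2\prod_{j\le n}|Z_j|^{-2/n}$. Use the Cauchy–Schwarz inequality with $\mathbb E\|Z\|^4\le3N^2$, and then Jensen's inequality with $n\ge8$:

$$\mathbb E\cos^{-2}\phi\le\frac{\sqrt3N}n\big(\mathbb E|Z_1|^{-4/n}\big)^{n/2}\le\frac{\sqrt3N}n\big(\mathbb E|Z_1|^{-1/2}\big)^4<\frac{16N}n .$$

The last step uses $\mathbb E|Z_1|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<1.73$.

**Part 4.** Put $\delta=n/N$ and $\theta=N^24^{1-b}\le1$, with $\theta=0$ if there is no rounding. Write $\xi^i=\ell^i+h^i$, where $\ell^i=\frac NnR^{\mathrm T}Rp^i-p^i$ and $h^i$ is the decoded rounding error. Since $\mathbb ER^{\mathrm T}R=\delta I$, we have $\mathbb E\ell^i=0$ and $\mathbb E\|\ell^i\|^2=(1/\delta-1)\|p^i\|^2$. By linearity, the same identities hold for the averages $\ell$ and $p$.

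Given $R$, the $h^i$ are independent and have mean zero. Each rounded entry has variance at most $4^{1-b}\|a^i\|^2$, so

$$\mathbb E\|h^i\|^2\le N4^{1-b}\|p^i\|^2=\frac\theta N\|p^i\|^2 .$$

It follows that $\mathbb E\|\xi^i\|^2\le\|p^i\|^2/\delta$ and

$$\mathbb E\|\xi\|^2\le\mathbb E\|\ell\|^2+N\,\mathbb E\|h\|^2\le V .\tag{A3}$$

Split $\ell=\ell_\parallel+\ell_\perp$ along $p$ and $p^\perp$. If $p=0$ or $n=N$, both parts vanish. Otherwise $\|Rp\|^2/\|p\|^2$ has the $\mathrm{Beta}(n/2,(N-n)/2)$ law, whose variance is $2n(N-n)/(N^2(N+2))$. Hence $\mathbb E\ell_\parallel=0$ and $\mathbb E\|\ell_\parallel\|^2=\frac2{N+2}\mathbb E\|\ell\|^2$. By rotation invariance, the direction of $\ell_\perp$ is uniform in $p^\perp$, given $\ell_\parallel$ and $\|\ell_\perp\|$.

Using $\mathbb E[h\mid R]=0$ and $\mathbb E\ell_\parallel=0$, the expectation in (3) equals

$$\mathbb E\langle\nabla F(y+a\xi)-\nabla F(y+a\ell),\xi\rangle+\mathbb E\langle\nabla F(y+a\ell),\ell_\perp\rangle+\mathbb E\langle\nabla F(y+a\ell)-\nabla F(y),\ell_\parallel\rangle .$$

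Bound the middle term by (2). Bound the other two by the Lipschitz constant $\sqrt N\Lambda$ and the Cauchy–Schwarz inequality. The total is at most

$$\Lambda|a|\Big(\tfrac12N\,\mathbb E\|h\|^2+\tfrac12\mathbb E\|\xi\|^2+(2+\sqrt2)\,\mathbb E\|\ell\|^2\Big)$$

in absolute value. By (A3), this is at most $4\Lambda|a|V$. ∎

### Appendix A.2 Proof of Lemma 1

Substitute $e^i_{t-1}=(1-\beta)p^i_{t-1}-\beta\xi^i_{t-1}$ and $g_t^i=u_t^i-\mu u^i_{t-1}$ into step 3, taking $p^i_{-1}=\xi^i_{-1}=0$. Since $\lambda=\mu+\lambda\beta$, we obtain

$$p_t^i-2u_t^i=\mu(p_{t-1}^i-2u_{t-1}^i)-\lambda\beta(u_{t-1}^i+\xi_{t-1}^i).$$

Unrolling gives

$$p_t^i=2u_t^i-\lambda\beta\sum_{k<t}\mu^{t-1-k}u_k^i-\lambda\beta\sum_{k<t}\mu^{t-1-k}\xi_k^i .$$

We estimate this in the norm $\Sigma(\cdot)^{1/2}$. The first sum is a convolution whose weights add up to at most $\beta/(1-\mu)\le1$. The second sum consists of martingale differences, and its squared weights add up to at most $\beta^2/(1-\mu^2)\le\beta$. Therefore

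$$\Sigma(p^i)^{1/2}\le3\,\Sigma(u^i)^{1/2}+\big(\beta\,\Sigma(\xi^i)\big)^{1/2}.\tag{A4}$$

The same inequality holds for the averages $p$, $u$ and $\xi$.

Admissibility gives $\beta\Sigma(\xi^i)\le\Sigma(p^i)/4$, so (A4) implies $\Sigma(p^i)\le36\,\Sigma(u^i)$. It also gives $\beta\Sigma(\xi)\le\delta X/4$. Put $D=\frac1W\sum_i\Sigma(u^i-u)$, so that $\frac1W\sum_i\Sigma(u^i)=\Sigma(u)+D$. The definition of $V$ and the averaged form of (A4) now give

$$\sqrt{\delta X}\le3\sqrt{\Sigma(u)}+\tfrac12\sqrt{\delta X}+6\sqrt{\tfrac\theta W\big(\Sigma(u)+D\big)} .$$

Rearranging, squaring and using $\theta/W\le1$, we get

$$\delta X\le360\,\Sigma(u)+288\,\theta D/W .\tag{A5}$$

It remains to bound $D$. We have $u_t^i-u_t=\sum_{k\le t}\mu^{t-k}(g_k^i-g_k)$. Split $g_k^i-g_k$ into $\nabla f_i(z_k)-\nabla f(z_k)$ and sampling noise. Averaged over $i$, the first part of the sum has squared norm at most $\zeta^2/\beta^2$. The second part is a sum of martingale differences, with averaged second moment at most $\nu^2/\beta$. Thus

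$$D\le T\Big(\frac{2\zeta^2}{\beta^2}+\frac{2\nu^2}\beta\Big)=\frac{8T(4\zeta^2+\delta\nu^2)}{\delta^2}.$$

Inserting this into (A5) proves the lemma. ∎

### Appendix A.3 Proof of Lemma 2

Steps 4 and 5 give $m_t+e_t=\lambda m_{t-1}+p_t$. By step 3, $m_t+e_t-u_t$ obeys the recursion that defines $M_t$. Hence

$$d_t=M_t+u_t+\xi_t .\tag{A6}$$

Let $S$ be exponential with mean 1. Integration by parts gives $\mathbb E[\varphi(S)-\varphi(0)]=\mathbb E\varphi'(S)$ for every $C^1$ function $\varphi$ whose derivative grows at most linearly. Apply this to $\varphi(x)=F(\omega_t-\eta xd_t)$, conditionally on $\omega_t$ and $d_t$:

$$\mathbb E[F(\omega_{t+1})-F(\omega_t)]=-\eta\,\mathbb E\langle\nabla F(\omega_{t+1}),M_t+u_t+\xi_t\rangle .$$

Given everything up to the end of round $t$, the mean of $g_{t+1}$ is $\nabla F(\omega_{t+1})$.

For the term with $\xi_t$, condition on $S_t$ and on the state just before encoding. Apply (3) with $y=\omega_t-\eta S_t(M_t+u_t)$ and $a=-\eta S_t$. Since $S_t$ is independent of $V_t$ and has mean 1,

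$$\mathbb E[F(\omega_{t+1})-F(\omega_t)]\le-\eta\,\mathbb E\langle g_{t+1},M_t+u_t\rangle+4\Lambda\eta^2\,\mathbb EV_t .\tag{A7}$$

Consider any sequence $a_t=ca_{t-1}+g_t$ with $a_{-1}=0$ and $c\in[1/2,1)$. It satisfies

$$2c\langle g_{t+1},a_t\rangle=\|a_{t+1}\|^2-c^2\|a_t\|^2-\|g_{t+1}\|^2 .$$

Sum over $t<T$, and use $a_0=g_0$, $(1-c^2)/(2c)\ge1-c$ and $1/(2c)\le1$. This gives

$$\sum_{t<T}\mathbb E\langle g_{t+1},a_t\rangle\ge(1-c)\Sigma(a)-Q .$$

Apply this inequality to $M$ with $c=\lambda$ and to $u$ with $c=\mu$. Summing (A7) over $t<T$ and dividing by $\eta$ proves the lemma. ∎

### Appendix A.4 Proof of Theorem 2

The first three steps hold in both cases of Subsection 4.2. Put $A=\eta H^2$ and suppose that

$$\Lambda\eta\le\delta^2/12000,\qquad \Lambda A\ge1 .\tag{A8}$$

Define $s\ge0$ by

$$s^2=\frac{\Delta_FH}{AT}+\frac1H\Big(\frac{2Q}T+\frac{\nu^2}W\Big)+\frac{4\cdot10^4\,\Lambda A\,\theta\zeta^2}{W\delta^3H^3}.\tag{A9}$$

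**Step 1: the momenta are small.** Lemma 1 and (A8) give

$$4\Lambda\eta X\le\frac\beta2\Sigma(u)+T\Big(\frac{\nu^2}W+\frac{4\cdot10^4\,\Lambda\eta\,\theta\zeta^2}{W\delta^3}\Big).\tag{A10}$$

Inserting this into Lemma 2 and using $\beta\le1-\mu$ yields

$$\frac{\Sigma(M)}H+\frac{1-\mu}2\Sigma(u)\le THs^2 .$$

Hence $\Sigma(M)\le TH^2s^2$ and $\Sigma(u)\le2TH^2s^2$. Returning to (A10), we also get $4\Lambda\eta X\le2THs^2$.

The index $\tau$ is independent of the run and is uniform on at least $T/2$ values. Therefore, for each $j\in\{-1,\dots,H-1\}$,

$$\|M_{\tau+j}\|_{L^2}\le\sqrt2Hs,\qquad \|u_{\tau+j}\|_{L^2}\le2Hs,\qquad \mathbb E\|\xi_{\tau+j}\|^2\le\frac{Hs^2}{\Lambda\eta}.\tag{A11}$$

**Step 2: the average gradient is small.** From $g_t=M_t-\lambda M_{t-1}$ we get

$$\sum_{j=0}^{H-1}g_{\tau+j}=M_{\tau+H-1}-M_{\tau-1}+\frac1H\sum_{j=-1}^{H-2}M_{\tau+j}.$$

By (A11), the right side has $L^2$ norm at most $3\sqrt2Hs$. The vectors $g_t-\nabla f(z_t)$ are martingale differences with second moment at most $\nu^2/W$. Thus $\bar g=\frac1H\sum_{j=0}^{H-1}\nabla f(z_{\tau+j})$ satisfies

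$$\|\bar g\|_{L^2}\le3\sqrt2\,s+\frac\nu{\sqrt{WH}}\le6s .\tag{A12}$$

**Step 3: the model moves little.** Let $J=\max_{0\le k\le H}\|\omega_{\tau+k}-\omega_\tau\|$. By (A6), each step is the sum of $-\eta S_t(M_t+u_t)$ and $-\eta S_t\xi_t$. The variable $S_t$ is independent of $(M_t,u_t,\xi_t)$, and $\mathbb ES_t^2=2$.

Bound the sum of the first parts by the triangle inequality. The second parts are martingale differences, so Doob's maximal inequality applies conditionally on $\tau$. With (A11) and (A8), we obtain

$$\|J\|_{L^2}\le(2+2\sqrt2)As+2\sqrt2\,s\sqrt{A/\Lambda}\le8As .\tag{A13}$$

**Step 4: choice of parameters.** In Theorem 2 we have $A=r/\varepsilon$ and $\Lambda=2G/r$, so $\Lambda A=2G/\varepsilon\ge1$. Also $\Lambda\eta=2G/(\varepsilon H^2)\le2\delta^2/C^2$. Thus (A8) holds for large $C$. The requirements $H\ge4$ and $T\ge2H$ hold because $\varepsilon\le G$ and $r\varepsilon\le\Delta$.

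Next, $\Delta_F\le\Delta+G\rho\le2\Delta$ and $Q\le2T(G^2+\nu^2/W)$. Substituting into (A9) gives

$$s^2\le\varepsilon^2\Big(\frac2C+\frac5C+\frac{8\cdot10^4}{C^3}\Big)\le\frac{\varepsilon^2}{3000}$$

for large $C$. By (A12), (A13) and Markov's inequality,

$$\Pr\big(\|\bar g\|>\varepsilon\ \text{ or }\ J>r/2\big)\le(36+256)\frac{s^2}{\varepsilon^2}<0.1 .$$

Outside this event, the points $z_\tau,\dots,z_{\tau+H-1}$ lie within distance $J+\rho\le r$ of $\omega_\tau$, and the average $\bar g$ of their gradients has norm at most $\varepsilon$. These gradients exist almost surely because each $z_t$ has a density. Hence $\omega_\tau$ is $(r,\varepsilon)$-stationary. ∎

### Appendix A.5 Proof of Theorem 3

Here $z_t=\omega_t$, $\Delta_F\le\Delta$, $\Lambda=L$ and $A=1/L$. Condition (A8) holds because $H\ge C/\delta$, and $T\ge2H$ holds because $\varepsilon^2\le L\Delta$.

Smoothness gives $\|\nabla f(\omega_\tau)\|\le\|\bar g\|+LJ$ and $\|\nabla f(\omega_{\tau+H})\|\le\|\bar g\|+2LJ$. By (A12) and (A13),

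$$\mathbb E\|\nabla f(\omega_\tau)\|^2\le196s^2,\qquad \mathbb E\|\nabla f(\omega_{\tau+H})\|^2\le484s^2 .$$

The possible values of $\tau$ and $\tau+H$ together cover $\{0,\dots,T\}$, and $\tau$ takes at most $T$ values. Hence $Q\le680\,Ts^2+2T\nu^2/W$. Inserting this into (A9) yields

$$s^2\le\frac{1360}Hs^2+\varepsilon^2\Big(\frac1C+\frac5C+\frac{4\cdot10^4}{C^3}\Big).$$

Since $s$ is finite and $H\ge C$, a large enough $C$ gives $196s^2\le\varepsilon^2$. ∎
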